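\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\newenvironment{prf}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\CH}{\mathscr{C}_H}
\newcommand{\CHCP}{\mathscr{C}_H^{\mathrm{CP}}}
\newcommand{\DCP}{\mathscr{D}^{\mathrm{CP}}}

\begin{document}
\title{Optimal Mechanisms for Cost Critical and Time Critical Crowdsourcing Beyond the Geometric Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A planner can get a task executed in a social network by paying the chain of referrals that leads to the successful agent, with rewards that depend on an agent's depth and the length of the chain. Suppose that fake identities may raise a reward by a factor of at most $1+\epsilon$, each recruiter gets at least $\delta$ times the reward of her recruit, and the winner gets at least $\gamma$ out of a unit budget. Nath, Dayama, Garg, Narahari and Zou found the cheapest such mechanism when $\delta\le\min\{1-\gamma,\epsilon/(1+\epsilon)\}$ and left the other parameters open. We show that outside their region the winner's guarantee cannot hold for all chain lengths. We therefore require it up to a length $H$. For every $\epsilon,\delta,\gamma$ and $H$, we find the exact feasibility condition and the unique cheapest payments on chains of length at most $H$, with and without collapse-proofness. With collapse-proofness, the budget needed to promise the winner $\gamma$ jumps at $\delta=\epsilon/(1+\epsilon)$, from less than $(1+\epsilon)\gamma$ to at least $\gamma(1+1/\epsilon)^{H-1}$. The latter value is exact when $\delta\epsilon\le1$. We also determine, for all $\epsilon$ and $\delta$, whether one mechanism maximizes the winner's reward at every length, and identify it when it exists.
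\end{abstract}

\section{Introduction}
In many crowdsourcing tasks the difficulty lies in reaching the one person who can do the job. The planner must then reward recruitment as well as execution. The winning entry of the DARPA Red Balloon Challenge did so by paying the finder and halving the payment at each step up the referral chain~\cite{Pickard}. Such schemes invite two opposite manipulations.

\noindent{\bf Sybil Attack.} One agent poses as several consecutive members of the chain and collects all their rewards.

\noindent{\bf Collapse Attack.} Several consecutive members pose as one agent and share her reward.

Nath et al.~\cite{Nath} proved that no scheme paying every member of the chain prevents both attacks. They therefore tolerated a sybil gain of a factor $1+\epsilon$, and showed that geometric schemes are optimal when the recruiter's share $\delta$ is at most $\epsilon/(1+\epsilon)$. Their optimal schemes also happen to resist collapse.

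This hypothesis is restrictive. A planner who tolerates a sybil gain of $10\%$ cannot promise recruiters even a $10\%$ share. In this paper we remove the hypothesis. Beyond it, resistance to collapse changes both the shape and the cost of the optimal scheme.

\section{Prior Work}
Referral rewards have been studied for query networks~\cite{KR,Chen}, multi-level marketing~\cite{Emek,DF} and transaction propagation~\cite{Babaioff,Ersoy}. The work closest to ours falls into two groups.

\noindent{\bf Approximate Sybil-Proofness:} Our model, the properties in Section~\ref{sec:model}, and the objectives \texttt{MINCOST} and \texttt{MAXLEAF} come from~\cite{Nath}. Theorem~4 there characterizes \texttt{MINCOST} for $\delta\le\min\{1-\gamma,\epsilon/(1+\epsilon)\}$, and the complementary case is posed as future work. Theorem~5 there characterizes \texttt{MAXLEAF} for $\delta\le\epsilon/(1+\epsilon)$. Zhang and Tang~\cite{ZT} give a family that resists both attacks approximately. They also study geometric schemes whose scale varies with the length of the chain. Our optima without collapse-proofness have this form, and what we add is the optimal scale.

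\noindent{\bf Exact Sybil-Proofness:} Zhang, Zhang and Zhao~\cite{ZZZ} show that a scheme preventing both attacks can pay only the two ends of the chain. They also characterize a minimum cost scheme within a class that is exactly sybil-proof and resists collapse by pairs. Ersoy et al.~\cite{Ersoy} derive, from different axioms, the rule in which each relay keeps a fixed fraction of what remains and passes on the rest. Their rule reappears as an optimum in Theorem~\ref{thm:leaf}(b).

We know of no earlier solution to either optimization problem of~\cite{Nath} for $\epsilon>0$ and $\delta>\epsilon/(1+\epsilon)$.

\section{Contributions and Outline}
Our results go beyond this literature in two respects.

\noindent{\bf (1) No Relation Between the Parameters:} We allow every $\epsilon>0$, $\delta\in(0,1)$ and $\gamma\in(0,1]$.

\noindent{\bf (2) The Cost of Collapse-Proofness:} We optimize with and without this property, and so determine what it costs.

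Write $\theta=\epsilon/(1+\epsilon)$. The specific results are the following.
\begin{enumerate}
\item If the winner's guarantee must hold at every length, no mechanism exists outside the region of~\cite{Nath} (Theorem~\ref{thm:region}). This step is elementary.
\item For $\delta>\theta$, collapse-proofness forces a floor on the rewards that grows geometrically \emph{towards the root} (Theorem~\ref{thm:floor}).
\item Our main result characterizes feasibility and \texttt{MINCOST} for all parameters when the guarantee holds up to length $H$ (Theorem~\ref{thm:main}). Corollary~\ref{cor:budget} gives the resulting budgets.
\item For $\delta>\theta$, the budget still grows at the exponential rate $1+1/\epsilon$ if chains longer than $H$ are forbidden and coalitions may gain a subexponential factor (Theorem~\ref{thm:robust}).
\item We solve \texttt{MAXLEAF} for all parameters. With collapse-proofness, an optimum exists iff $\delta\le\max\{\theta,1/\epsilon\}$ (Theorem~\ref{thm:leaf}).
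\end{enumerate}

\section{The Model}\label{sec:model}
Agents recruit one another until one of them, the \emph{winner}, executes the task. Only the chain from the planner to the winner is paid. A \emph{mechanism} gives a reward $R(k,t)\ge0$ to the agent at depth $k$ in a chain of length $t$, for $1\le k\le t$. Its \emph{cost} at length $t$ is $C_t(R)=\sum_{k=1}^tR(k,t)$. The budget is normalized to $1$.

Throughout, $\epsilon>0$, $\delta\in(0,1)$ and $\gamma\in(0,1]$. We put
\[
c=1+\epsilon=\frac1{1-\theta},\qquad S_n=\sum_{i=0}^n\delta^i,\qquad
\Sigma_nR(k,t)=\sum_{i=0}^nR(k+i,t+n).
\]
Thus $\Sigma_nR(k,t)$ is what the agent at $(k,t)$ collects after adding $n$ fake nodes. Note that $S_{m+n}\le S_mS_n$, and that $\delta\le\theta$ iff $S_n\le c$ for all $n$.

\subsection{Desirable Properties}
\begin{definition}[Properties from~\cite{Nath}]
A mechanism $R$ has a property below if the stated inequalities hold for all admissible $k,t,n$.
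\begin{itemize}
\item $\epsilon$-Downstream Sybil-Proofness ($\epsilon$-DSP): $\Sigma_nR(k,t)\le cR(k,t)$.
\item Collapse-Proofness (CP): $\Sigma_nR(k,t)\ge R(k,t)$.
\item $\delta$-Strict Contribution Rationality ($\delta$-SCR): $R(k,t)\ge\delta R(k+1,t)$ and $R(t,t)>0$.
\item Winner's $\gamma$ Security ($\gamma$-SEC): $R(t,t)\ge\gamma$.
\item Budget Balance (BB): $C_t(R)\le1$.
\end{itemize}
\end{definition}
As in the proof of \cite[Theorem~5]{Nath}, $\epsilon$-DSP and $\delta$-SCR together give
\begin{equation}\label{eq:basic}
cR(k,t)\ge\Sigma_nR(k,t)\ge S_nR(k+n,t+n).
\end{equation}

\section{Impossibility and Possibility Results}
\begin{lemma}\label{lem:decay}
Let $\delta>\theta$, and let $R$ be $\epsilon$-DSP and $\delta$-SCR. For each fixed $b\ge0$, $R(m-b,m)\to0$ as $m\to\infty$.
\end{lemma}
\begin{prf}
Choose $n$ with $S_n>c$. By~\eqref{eq:basic}, increasing $m$ by $n$ multiplies $R(m-b,m)$ by at most $c/S_n<1$.
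\end{prf}

\begin{theorem}[Feasible Region]\label{thm:region}
A mechanism satisfying $\epsilon$-DSP, $\delta$-SCR, $\gamma$-SEC and BB exists iff $\delta\le\min\{1-\gamma,\theta\}$.
\end{theorem}
\begin{prf}
($\Leftarrow$) Take the $(\gamma,\delta)$-GEOM mechanism $R(k,t)=\gamma\delta^{t-k}$ of~\cite{Nath}. It has $\Sigma_nR=S_nR\le cR$ and $C_t(R)=\gamma S_{t-1}\le1$.

($\Rightarrow$) Lemma~\ref{lem:decay} with $b=0$ excludes $\delta>\theta$. Also $\gamma S_{t-1}\le C_t(R)\le1$ for all $t$, so $\gamma\le1-\delta$, as in \cite[Lemma~1]{Nath}.
\end{prf}

For $\delta>\theta$, then, little money can stay near the winner of a long chain. Yet CP requires the agents at depth $k$ and below to receive at least $R(k,k)$ in total. The next theorem shows where this money has to go.

\begin{theorem}[Reward Floor]\label{thm:floor}
Let $\delta>\theta$, and let $R$ be $\epsilon$-DSP, $\delta$-SCR and CP. There are numbers $u_1,u_2,\dots$ with $u_1\le\sup_tC_t(R)$ such that, for all $k\le t$,
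\begin{equation}\label{eq:u}
R(k,k)\le u_k,\qquad R(k,t)\ge(1-\theta)u_k,\qquad u_{k+1}\le\theta u_k.
\end{equation}
In particular, $R(k,t)\ge(1-\theta)\theta^{k-j}R(j,j)$ whenever $k\le\min\{j,t\}$.
\end{theorem}
\begin{prf}
Let $V(k,m)=\sum_{i=k}^mR(i,m)=\Sigma_{m-k}R(k,k)$. By CP and $\epsilon$-DSP, $V(k,m)$ lies in $[R(k,k),cR(k,k)]$. A diagonal argument gives a sequence of lengths $m\to\infty$ along which $V(k,m)$ converges for every $k$. Call the limit $u_k$. Then $u_k\ge R(k,k)$ and $u_1\le\sup_tC_t(R)$.

For $k\le t\le m$,
\[
V(k,m)=\Sigma_{m-t}R(k,t)+\sum_{b=0}^{t-k-1}R(m-b,m).
\]
The first term is at most $cR(k,t)$. For fixed $k,t$, the second tends to $0$ by Lemma~\ref{lem:decay}. Hence $(1-\theta)u_k\le R(k,t)$ for every $t\ge k$.

Now let $t\to\infty$ along the same sequence. Since $R(k,t)=V(k,t)-V(k+1,t)$, we get $(1-\theta)u_k\le u_k-u_{k+1}$, which is $u_{k+1}\le\theta u_k$.
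\end{prf}

\section{Approximate Versions of Desirable Properties}
By Theorem~\ref{thm:region}, a planner who wants $\delta>\min\{1-\gamma,\theta\}$ must give something up. Referral chains are usually short, so we limit the lengths covered by the winner's guarantee.

\begin{definition}[Security up to Length $H$, $(\gamma,H)$-SEC]
For an integer $H\ge1$, a mechanism is $(\gamma,H)$-SEC if $R(t,t)\ge\gamma$ for all $t\le H$.
\end{definition}
Let $\CH$ be the class of mechanisms satisfying $\epsilon$-DSP, $\delta$-SCR, $(\gamma,H)$-SEC and BB. Let $\CHCP$ consist of its collapse-proof members. All properties other than security are still required at every length.

The following relaxation is of the kind considered in~\cite{ZZZ}. We use it only in Theorem~\ref{thm:robust}.
\begin{definition}[$g$-Collapse-Proofness, $g$-CP]
For $g:\mathbb N\to[1,\infty)$, a mechanism is $g$-CP if $R(k,t)\le g(n)\,\Sigma_nR(k,t)$ for all $k\le t$ and $n\ge1$.
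\end{definition}

\section{Cost Critical Tasks}
\begin{definition}[\texttt{MINCOST}]
A member of $\CH$ or $\CHCP$ is \emph{\texttt{MINCOST}} over that class if it minimizes $C_t$ over the class for every $t\le H$.
\end{definition}
Reading $H=\infty$ gives the problem of~\cite{Nath}. That case is settled by their Theorem~4 and our Theorem~\ref{thm:region}. For finite $H$ we define one mechanism for each class.

\begin{definition}[Scaled Geometric Mechanism $P$]
Let $M(n)$ be the maximum of $\prod_j(S_{n_j}/c)$ over all lists of positive integers $n_j$ with sum at most $n$, the empty list giving $1$. Set $P(k,t)=\delta^{t-k}v_t$, where
\[
v_t=\gamma M(H-t)\quad(t\le H),\qquad v_t=\gamma(1+\delta)^{H-t}\quad(t>H).
\]
\end{definition}

\begin{definition}[Floored Geometric Mechanism $Q$]
For $k\ge1$, let $p_k=\gamma(1-\theta)\theta^{k-H}$ if $\delta>\theta$, and $p_k=0$ otherwise. For $w\ge0$, put
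\[
G_{k,t}(w)=\sum_{i=k}^t\max\{p_i,\delta^{t-i}w\}.
\]
Let $w_t=\gamma$ for $t<H$, and let $w_t$ solve $G_{H,t}(w_t)=\gamma$ for $t\ge H$. Set
\begin{align}
Q(k,t)&=\max\{p_k,\ \delta^{t-k}w_t\}&&(t\ge H),\label{eq:Qlong}\\
Q(k,t)&=\max\Big\{p_k,\ \delta^{t-k}w_t,\ \max_{1\le n\le H-t}\tfrac1c\Sigma_nQ(k,t)\Big\}&&(t=H-1,\dots,1).\label{eq:Qshort}
\end{align}
\end{definition}
The function $G_{H,t}$ is continuous, convex, nondecreasing and unbounded, and $G_{H,t}(0)<\gamma$. So $w_t>0$ is well defined, $w_H=\gamma$, and for $t\ge H$,
\begin{equation}\label{eq:inverse}
G_{H,t}(w)\ge\gamma\iff w\ge w_t.
\end{equation}
We will also use the inequality
\begin{equation}\label{eq:compose}
G_{k,s}(w)\le G_{k,t}\big(G_{t,s}(w)\big)\qquad(k\le t\le s).
\end{equation}
To see it, note that the term $i=t$ on the right is at least the sum of the terms $i\ge t$ on the left. The terms $i<t$ compare one by one, because $G_{t,s}(w)\ge\delta^{s-t}w$.

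\subsection{Characterization Theorem for MINCOST}
We first verify every property except BB.

\begin{lemma}\label{lem:P}
$P$ is $\epsilon$-DSP, $\delta$-SCR and $(\gamma,H)$-SEC, and $C_t(P)\le C_H(P)$ for $t>H$.
\end{lemma}
\begin{prf}
$\delta$-SCR and security are immediate. The $\epsilon$-DSP condition reads $S_nv_{t+n}\le cv_t$. For $t+n\le H$, it follows by adding $n$ to a list that attains $M(H-t-n)$. For $t\ge H$, it follows from $S_n\le(1+\delta)^n$. For $t\le H<s$, we have
\[
S_{s-t}v_s\le S_{H-t}S_{s-H}v_s\le S_{H-t}\gamma\le cv_t,
\]
which is the remaining case. Taking $t=1$ here also gives $C_s(P)\le C_H(P)$.
\end{prf}

\begin{lemma}\label{lem:Q}
$Q$ is $\epsilon$-DSP, $\delta$-SCR, $(\gamma,H)$-SEC and CP, and $C_t(Q)\le C_H(Q)$ for $t>H$.
\end{lemma}
\begin{prf}
Security and positivity are immediate. Each term in the maximum defining $Q(k,t)$ is at least $\delta$ times the corresponding term for $Q(k+1,t)$. For the sums in~\eqref{eq:Qshort}, this follows by backward induction on $t$. So $Q$ is $\delta$-SCR. For $t>H$, \eqref{eq:compose} gives $C_t(Q)=G_{1,t}(w_t)\le G_{1,H}(\gamma)=C_H(Q)$. We prove $\epsilon$-DSP here and CP in Appendix~A.

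If $\delta\le\theta$, then $S_n\le c$, so $Q(k,t)=\delta^{t-k}w_t$ for all $t$, with $w_t=\gamma/S_{t-H}$ for $t\ge H$. Since $w_t$ is nonincreasing, $Q$ is $\epsilon$-DSP. From now on let $\delta>\theta$. Then
\begin{equation}\label{eq:tail}
\textstyle\sum_{i\ge k}p_i=cp_k=\gamma\theta^{k-H}.
\end{equation}

\emph{Attacks starting at a length $t\ge H$.} We have
\[
G_{H,t+1}(\theta w_t)\ge p_H+\theta G_{H,t}(w_t)=\gamma,
\]
so $w_{t+1}\le\theta w_t$ by~\eqref{eq:inverse}. Comparing both terms in~\eqref{eq:Qlong} now yields
\begin{equation}\label{eq:shift}
Q(k+i,t+n)\le\theta^iQ(k,t)\qquad(t\ge H,\ 0\le i\le n).
\end{equation}
Summing over $i$ gives $\Sigma_nQ(k,t)\le cQ(k,t)$.

We record for later use that
\begin{equation}\label{eq:band}
p_k\le Q(k,t)\le cp_k\qquad\text{for all }k\le t.
\end{equation}
For $t\ge H$, this holds because $w_t\le\gamma\theta^{t-H}=cp_t$. For $t<H$, it follows by backward induction, using $\gamma\le cp_k$ and~\eqref{eq:tail}.

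\emph{Attacks with $t+n\le H$.} These are covered by~\eqref{eq:Qshort}.

\emph{Attacks with $t<H<s=t+n$.} Put $b=t-k$ and $j=H-b$, so that
\begin{equation}\label{eq:split}
\Sigma_nQ(k,t)=\sum_{i=k}^{j-1}Q(i,s)+\sum_{i=H}^{s}Q(i-b,s).
\end{equation}
Recall that $\sum_{i=H}^sQ(i,s)=\gamma$. The ratio $\delta^{s-i}w_s/p_i$ increases with $i$, and we distinguish two cases by its value at $i=j$.

If it is at least $1$, then $Q(i,s)=\delta^{s-i}w_s$ for all $i\ge j$. The second sum in~\eqref{eq:split} then equals $\delta^b\gamma\le Q(j,H)$. In the first sum, $Q(i,s)\le Q(i,H)$ by~\eqref{eq:shift}. Therefore $\Sigma_nQ(k,t)\le\Sigma_{H-t}Q(k,t)\le cQ(k,t)$.

If it is less than $1$, then $Q(i,s)=p_i$ for all $i\le j$. By~\eqref{eq:Qlong}, $Q(i-b,s)\le\theta^{-b}Q(i,s)$, so the second sum is at most $\theta^{-b}\gamma=cp_j$. Therefore
\[
\Sigma_nQ(k,t)\le p_k+\dots+p_{j-1}+cp_j=cp_k\le cQ(k,t).
\]
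\end{prf}

Write $B(R)=\max_{t\le H}C_t(R)$.

\begin{theorem}[Main Result]\label{thm:main}
Let $\epsilon>0$, $\delta\in(0,1)$, $\gamma\in(0,1]$ and the integer $H\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] $\CH$ is nonempty iff $B(P)\le1$. In that case, a member is \emph{\texttt{MINCOST}} iff it agrees with $P$ at all lengths $t\le H$.
\item[(b)] $\CHCP$ is nonempty iff $B(Q)\le1$. In that case, a member is \emph{\texttt{MINCOST}} iff it agrees with $Q$ at all lengths $t\le H$. Moreover, $Q$ minimizes $C_t$ over $\CHCP$ for every $t>H$ as well.
\end{enumerate}
\end{theorem}
\begin{prf}
(a) Let $R\in\CH$ and $t\le H$. Apply~\eqref{eq:basic} to the winner repeatedly, along a list attaining $M(H-t)$. The last length reached is at most $H$, so $R(t,t)\ge\gamma M(H-t)$. By $\delta$-SCR, $R(k,t)\ge P(k,t)$ for all $k\le t\le H$. In particular, $B(P)\le1$.

Conversely, if $B(P)\le1$, then $P\in\CH$ by Lemma~\ref{lem:P}. By the pointwise bound, a member has the minimum cost $C_t(P)$ at a length $t\le H$ iff it agrees with $P$ at that length.

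(b) Let $R\in\CHCP$. We have
\begin{equation}\label{eq:Rfloor}
R(k,t)\ge p_k\qquad(k\le H,\ t\ge k).
\end{equation}
This is trivial for $\delta\le\theta$, and follows from Theorem~\ref{thm:floor} with $j=H$ otherwise. Security and $\delta$-SCR give $R(k,t)\ge\gamma\delta^{t-k}$ for $t\le H$, and $\epsilon$-DSP gives $R(k,t)\ge\Sigma_nR(k,t)/c$. By backward induction from $t=H$, we get $R(k,t)\ge Q(k,t)$ for all $k\le t\le H$. The first two claims follow as in~(a), using Lemma~\ref{lem:Q}.

Finally, let $t>H$. By CP, $\sum_{i=H}^tR(i,t)\ge R(H,H)\ge\gamma$. If $R(H,t)<\delta^{t-H}w_t$, then $\delta$-SCR would give $R(i,t)<\delta^{t-i}w_t\le Q(i,t)$ for all $H\le i\le t$, and this sum would be less than $\gamma$. So $R(H,t)\ge\delta^{t-H}w_t$. With $\delta$-SCR and~\eqref{eq:Rfloor}, this gives $R(k,t)\ge Q(k,t)$ for $k<H$. Hence
\[
\textstyle C_t(R)\ge\sum_{k<H}Q(k,t)+\gamma=C_t(Q).
\]
\end{prf}

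The pointwise lower bounds did not use BB. So $B(P)$ and $B(Q)$ are the least budgets with which the planner can promise the winner the amount $\gamma$ up to length $H$, without and with CP.

\begin{corollary}[Least Budget]\label{cor:budget}
\begin{enumerate}
\item[(i)] If $\delta\le\theta$, then $P(k,t)=Q(k,t)=\gamma\delta^{t-k}$ for $t\le H$, and $B(P)=B(Q)=\gamma S_{H-1}<(1+\epsilon)\gamma$.
\item[(ii)] If $\delta>\theta$, then $B(P)=\Theta(\gamma\lambda^H)$, with constants depending on $\epsilon$ and $\delta$. Here $\lambda=\max_{n\ge1}(S_n/c)^{1/n}$ satisfies $1<\lambda\le\frac{1-\theta}{1-\delta}$ and $\lambda<1+1/\epsilon$.
\item[(iii)] If $\delta>\theta$, then
\[
\gamma(1+1/\epsilon)^{H-1}\le B(Q)\le(1+\epsilon)\,\gamma(1+1/\epsilon)^{H-1}.
\]
If also $\delta\epsilon\le1$, the lower bound is an equality, and for $t\le H$,
\[
Q(k,t)=p_k\quad(k<t),\qquad Q(t,t)=\max\{\gamma,p_t\}.
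\]
\end{enumerate}
\end{corollary}
\begin{prf}
(i) This follows from $S_n<c$.

(ii) The sequence $(S_n/c)^{1/n}$ tends to $1$ and has a term above $1$. So it has a maximum $\lambda>1$, say at $n^*$. Then $\lambda^{n-n^*}\le M(n)\le\lambda^n$, and
\[
\gamma\lambda^{H-1-n^*}\le C_1(P)\le B(P)\le\gamma\lambda^{H-1}/(1-\delta).
\]
The upper bounds on $\lambda$ follow from $S_n/c\le\frac{1-\theta}{1-\delta}$ and from $\theta^nS_n/c\le(n+1)\theta^n(1-\theta)<1$, since $1/\theta=1+1/\epsilon$.

(iii) By~\eqref{eq:tail}, $C_H(Q)\ge\sum_{k<H}p_k+\gamma=cp_1=\gamma\theta^{1-H}$. By~\eqref{eq:band}, every cost is at most $c^2p_1$. Suppose $\delta\epsilon\le1$. Then $p_k\ge\gamma/\epsilon\ge\gamma\delta$ for $k<H$, which gives the formula at $t=H$. If the formula holds at lengths $t+1,\dots,H$, then for $1\le n\le H-t$,
\[
\Sigma_nQ(k,t)\le p_k+\dots+p_{k+n-1}+cp_{k+n}=cp_k.
\]
So the last term of~\eqref{eq:Qshort} is redundant, and the formula holds at $t$. It gives $C_t(Q)\le\sum_{k<t}p_k+cp_t=cp_1$.
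\end{prf}

\noindent\textbf{Discussion:}
\begin{itemize}
\item As $\delta$ decreases to $\theta$, the rate $\lambda$ tends to $1$, while the rate with CP stays at $1+1/\epsilon$. The discontinuity is thus due to collapse-proofness.
\item Take $\epsilon=1/10$ and $H=6$. At $\delta=1/11$, a budget of $1.1\gamma$ suffices, with CP. At $\delta=1/10$, a budget of $1.17\gamma$ suffices without CP, but the least budget with CP is $11^5\gamma=161051\gamma$.
\end{itemize}

\subsection{Bounded Chains and Approximate Collapse-Proofness}
Theorem~\ref{thm:floor} uses arbitrarily long chains and arbitrarily large attacks. The exponential rate depends on neither.

\begin{theorem}\label{thm:robust}
Let $\delta>\theta$, $\log g(n)=o(n)$ and $1<\mu<1+1/\epsilon$. There is an integer $D=D(\epsilon,\delta,g,\mu)$ such that the following holds for every $H$. Let $R$ be defined at lengths $t\le H$ and satisfy $\delta$-SCR and $(\gamma,H)$-SEC. Suppose it satisfies the $\epsilon$-DSP and $g$-CP inequalities with $n\le D$ and $t+n\le H$. Then $R(1,1)\ge\gamma\mu^{H-D}$.
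\end{theorem}
\begin{prf}
Fix $n_0$ with $S_{n_0}>c$. Choose $\ell\ge1$ so that $\eta=(c/S_{n_0})^\ell$ satisfies $(1-\eta)/\theta>\mu$, and put $L=\ell n_0$. By~\eqref{eq:basic}, $R(i+L,t+L)\le\eta R(i,t)$ when $t+L\le H$.

Let $V(k,t)=\sum_{i=k}^tR(i,t)$, with $V(t+1,t)=0$. For $k\le t\le H-L$,
\[
V(k,t+L)=\Sigma_LR(k,t)+\sum_{i=k+1}^tR(i+L,t+L)\le cR(k,t)+\eta V(k+1,t).
\]
Dividing by $c$ and using $R(k,t)=V(k,t)-V(k+1,t)$, we obtain
\begin{equation}\label{eq:rec}
V(k,t)\ge(1-\theta)V(k,t+L)+(1-\eta)V(k+1,t).
\end{equation}
It follows that, for integers $I,J\ge0$ with $k+J\le t$ and $t+IL\le H$,
\begin{equation}\label{eq:pascal}
V(k,t)\ge\binom{I+J}{J}(1-\theta)^I(1-\eta)^J\,V(k+J,t+IL).
\end{equation}
For $I=0$, this holds because $V$ decreases in $k$. For $J=0$, iterate~\eqref{eq:rec} without its last term. The other cases follow by induction on $I+J$, from~\eqref{eq:rec} and Pascal's rule.

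Take $I=\lceil J/\epsilon\rceil$, $t=k+J$ and $D=J+IL$, and suppose $k+D\le H$. By $\epsilon$-DSP, $V(k,t)\le cR(k,k)$. By $g$-CP, $V(t,t+IL)\ge R(t,t)/g(IL)$. So~\eqref{eq:pascal} gives
\[
\frac{R(k,k)}{R(k+J,k+J)}\ge\Big(\frac{1-\eta}{\theta}\Big)^J\cdot\frac{\binom{I+J}{J}\theta^J(1-\theta)^I}{c\,g(IL)}.
\]
As $J\to\infty$, we have $J/(I+J)\to\theta$. By Stirling's formula and the assumption on $g$, the last fraction is $e^{-o(J)}$. Fix $J\ge1$ so that the right side is at least $\mu^J$. The attack sizes used, namely $n_0$, $L$, $J$ and $IL$, are all at most $D$.

Apply this bound at $k=1,1+J,\dots$ until the first index $k'>H-D$ is reached. Then $k'\le H$, so $R(1,1)\ge\mu^{k'-1}\gamma\ge\gamma\mu^{H-D}$.
\end{prf}

\noindent\textbf{Discussion:} Let $\delta>\theta$, forbid chains longer than $H$, and replace CP by $g$-CP with $g$ subexponential. By Theorem~\ref{thm:robust} and Corollary~\ref{cor:budget}(iii), the least budget is still $\gamma(1+1/\epsilon)^{H+o(H)}$.

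\section{Time Critical Tasks}
For urgent tasks, Nath et al.\ maximize the winner's reward. Let $\mathscr D$ be the class of mechanisms satisfying $\epsilon$-DSP, $\delta$-SCR and BB, and let $\DCP$ consist of its collapse-proof members.

\begin{definition}[\texttt{MAXLEAF}~\cite{Nath}]
A member of a class is \emph{\texttt{MAXLEAF}} over it if it maximizes $R(t,t)$ over the class for every $t$.
\end{definition}

\begin{definition}[Mechanisms $A$ and $E$]
Let $A(k,t)=\delta^{t-k}a_t$, where $a_1=1$ and
\[
a_t=\min\Big\{\frac1{S_{t-1}},\ \min_{1\le s<t}\frac{c\,a_s}{S_{t-s}}\Big\}\qquad(t\ge2).
\]
Let $E(k,t)=(1-\theta)\theta^{k-1}$ for $k<t$, and $E(t,t)=\theta^{t-1}$.
\end{definition}
Here $E$ is the rule of~\cite{Ersoy} with retained fraction $1-\theta$. For $\delta\le\theta$ we have $a_t=1/S_{t-1}$, and $A$ is the $\delta$-GEOM mechanism of~\cite{Nath}. That case of part~(a) below is due to them.

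\subsection{Characterization Theorem for MAXLEAF}
\begin{theorem}\label{thm:leaf}
\begin{enumerate}
\item[(a)] For all $\epsilon>0$ and $\delta\in(0,1)$, $A$ is the unique \emph{\texttt{MAXLEAF}} mechanism over $\mathscr D$. If $\delta\le\theta$, the same holds over $\DCP$.
\item[(b)] If $\theta<\delta\le1/\epsilon$, then $E$ is the unique \emph{\texttt{MAXLEAF}} mechanism over $\DCP$.
\item[(c)] If $\delta>\max\{\theta,1/\epsilon\}$, no mechanism is \emph{\texttt{MAXLEAF}} over $\DCP$. One member is within a factor $1+\epsilon$ of the optimum at every length.
\end{enumerate}
\end{theorem}
\begin{prf}
(a) The definition of $a_t$ gives $A\in\mathscr D$. For $R\in\mathscr D$, induction using $S_{t-1}R(t,t)\le C_t(R)\le1$ and~\eqref{eq:basic} gives $R(t,t)\le a_t$. So $A$ is \texttt{MAXLEAF}.

Suppose $R(t,t)=a_t$ for all $t$. Then $R\ge A$ by $\delta$-SCR, and we prove equality by induction on $t$. If $a_t=1/S_{t-1}$, then $C_t(A)=1$, and BB forces equality. Otherwise $a_t=ca_s/S_{t-s}$ for some $s<t$, and for all $k\le s$,
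\[
\Sigma_{t-s}R(k,s)\le cR(k,s)=cA(k,s)=\Sigma_{t-s}A(k,s).
\]
These sums cover every depth at length $t$, so equality holds again.

If $\delta\le\theta$, then $A$ is CP, since $S_nS_{t-1}\ge S_{t+n-1}$. The two classes then have the same optimal values, which gives the second claim.

For (b) and (c), let $Q_1$ be the mechanism $Q$ with $H=\gamma=1$. By Lemma~\ref{lem:Q}, $Q_1\in\DCP$. By Theorem~\ref{thm:floor}, every $R\in\DCP$ satisfies
\begin{equation}\label{eq:leaf}
R(t,t)\le u_t\le\theta^{t-1}.
\end{equation}

(b) The condition $\delta\epsilon\le1$ means $\delta\theta\le1-\theta$. Substitution shows that $w_t=\theta^{t-1}$ solves $G_{1,t}(w_t)=1$, and that $Q_1=E$. So $E\in\DCP$ attains~\eqref{eq:leaf}. Any mechanism attaining~\eqref{eq:leaf} for all $t$ has $u_k=\theta^{k-1}$. It is then at least $E$ by~\eqref{eq:u}, and equal to $E$ by BB.

(c) We have $Q_1(t,t)\ge\theta^{t-1}/c$, so the second claim follows from~\eqref{eq:leaf}.

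The ratio $S_j/\delta^j$ increases to infinity, and it is less than $c$ at $j=1$ because $\delta\epsilon>1$. Let $m\ge1$ be the largest index with $S_m\le c\delta^m$. Using $S_{j-1}=S_j-\delta^j$, we get $S_{j-1}\le\theta S_j$ for $1\le j\le m$, strictly for $j=1$, and the reverse strict inequality for $j=m+1$. Thus
\begin{equation}\label{eq:m}
\theta^mS_m>1,\qquad \theta S_{m+1}<S_m.
\end{equation}
Put $H=m+2$ and $\gamma=\theta/S_m$. A \texttt{MAXLEAF} mechanism $R$ would have $R(1,1)=Q_1(1,1)=1$, and so $R(1,H)\ge1-\theta$ by~\eqref{eq:u}. BB and $\delta$-SCR would then give $S_mR(H,H)\le\theta$, that is, $R(H,H)\le\gamma$. We construct a member of $\DCP$ that pays this winner more.

Consider $Q$ for these values of $H$ and $\gamma$. By~\eqref{eq:m}, $p_1=(1-\theta)/(\theta^mS_m)<1-\theta$. For $2\le k\le t\le H$, we therefore have
\[
p_k<\theta/c\le\gamma\delta^m\le\gamma\delta^{t-k}.
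\]
Also $S_n\le c$ for $n\le m$. Backward induction gives $Q(k,t)=\gamma\delta^{t-k}$ for $2\le k\le t\le H$. At each such length, these rewards sum to at most $\gamma S_m=\theta$.

We show $C_t(Q)<1$ for $t\le H$, again by backward induction. If $Q(1,t)=\gamma\delta^{t-1}$, then $C_t(Q)\le\gamma S_{m+1}<1$ by~\eqref{eq:m}. Otherwise $Q(1,t)$ equals $p_1$ or some $\Sigma_nQ(1,t)/c\le C_{t+n}(Q)/c$. Both are less than $1-\theta$, so again $C_t(Q)<1$.

Hence $B(Q)<1$. By Lemma~\ref{lem:Q}, $Q/B(Q)$ belongs to $\DCP$, and it pays the winner at length $H$ more than $\gamma$.
\end{prf}

\section{Conclusions and Future Work}
We have solved the cost critical problem for all parameters, with security required up to any given length, and the time critical problem for all parameters. Up to $\delta=\epsilon/(1+\epsilon)$, collapse-proofness needs no extra budget. Above this value it moves the money towards the root, and each further secured level multiplies the budget by about $1+1/\epsilon$.

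When chains longer than $H$ are forbidden, we have found only the exponential rate of the least collapse-proof budget for $\delta>\theta$. Its exact value remains open. We have also not treated rewards that depend on the recruitment tree outside the winning chain.

\begin{thebibliography}{10}
\bibitem{Babaioff} M.~Babaioff, S.~Dobzinski, S.~Oren, A.~Zohar. On Bitcoin and red balloons. \emph{EC}, 56--73, 2012.
\bibitem{Chen} W.~Chen, Y.~Wang, D.~Yu, L.~Zhang. Sybil-proof mechanisms in query incentive networks. \emph{EC}, 197--214, 2013.
\bibitem{DF} F.~Drucker, L.~Fleischer. Simpler sybil-proof mechanisms for multi-level marketing. \emph{EC}, 441--458, 2012.
\bibitem{Emek} Y.~Emek, R.~Karidi, M.~Tennenholtz, A.~Zohar. Mechanisms for multi-level marketing. \emph{EC}, 209--218, 2011.
\bibitem{Ersoy} O.~Ersoy, Z.~Ren, Z.~Erkin, R.~L.~Lagendijk. Transaction propagation on permissionless blockchains: incentive and routing mechanisms. \emph{CVCBT}, 20--30, 2018.
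\bibitem{KR} J.~Kleinberg, P.~Raghavan. Query incentive networks. \emph{FOCS}, 132--141, 2005.
\bibitem{Nath} S.~Nath, P.~Dayama, D.~Garg, Y.~Narahari, J.~Zou. Mechanism design for time critical and cost critical task execution via crowdsourcing. \emph{WINE}, 212--226, 2012. Numbering follows arXiv:1208.1676.
\bibitem{Pickard} G.~Pickard, W.~Pan, I.~Rahwan, M.~Cebrian, R.~Crane, A.~Madan, A.~Pentland. Time-critical social mobilization. \emph{Science} 334, 509--512, 2011.
\bibitem{ZZZ} Yao Zhang, X.~Zhang, D.~Zhao. Sybil-proof answer querying mechanism. \emph{IJCAI}, 422--428, 2020.
\bibitem{ZT} Youjia Zhang, P.~Tang. Collusion-proof and sybil-proof reward mechanisms for query incentive networks. \emph{AAAI}, 2023. arXiv:2302.06061.
\end{thebibliography}

\appendix
\renewcommand\thesection{Appendix \Alph{section}:}
\section{Proof that the Floored Geometric Mechanism is Collapse-Proof}
Fix $k\le t$ and $n\ge1$. We show that $\Sigma_nQ(k,t)$ is at least each term in the maximum defining $Q(k,t)$. We use the parts of Lemma~\ref{lem:Q} proved in the main text, none of which relied on CP.

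\emph{The term $p_k$.} We have $\Sigma_nQ(k,t)\ge Q(k,t+n)\ge p_k$.

\emph{The term $\delta^{t-k}w_t$.} By $\delta$-SCR, $\Sigma_nQ(k,t)\ge\delta^{t-k}y$, where $y=\Sigma_nQ(t,t)$. It suffices to show $y\ge w_t$.
\begin{itemize}
\item If $t+n\le H$, then $y\ge Q(t+n,t+n)\ge\gamma=w_t$.
\item If $t\le H<t+n$, then $y\ge G_{H,t+n}(w_{t+n})=\gamma=w_t$.
\item If $t>H$, then $y=G_{t,t+n}(w_{t+n})$. By~\eqref{eq:compose}, $G_{H,t}(y)\ge G_{H,t+n}(w_{t+n})=\gamma$. So $y\ge w_t$ by~\eqref{eq:inverse}.
\end{itemize}
If $\delta\le\theta$, then $Q(k,t)=\delta^{t-k}w_t$, and we are done. Assume $\delta>\theta$.

\emph{The term $\Sigma_mQ(k,t)/c$, for $1\le m\le H-t$.} If $m\le n$, then~\eqref{eq:band} gives
\[
\frac1c\Sigma_mQ(k,t)\le\sum_{i=0}^mp_{k+i}\le\Sigma_nQ(k,t).
\]
If $m>n$, the intervals $[k+i,\,k+i+m-n]$ for $0\le i\le n$ cover $[k,k+m]$. So $\epsilon$-DSP gives
\[
\Sigma_mQ(k,t)\le\sum_{i=0}^n\Sigma_{m-n}Q(k+i,t+n)\le c\,\Sigma_nQ(k,t).
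\]
Hence $Q$ is CP. \hfill$\Box$
\end{document}
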